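\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\RR}{\mathrm{RR}_\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\wpriv}{w_{\mathrm{priv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-interactive Locally Private Empirical Risk Minimization:\\ A Short Proof by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
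We revisit Empirical Risk Minimization (ERM) under non-interactive Local Differential Privacy (LDP). Wang, Gaboardi, Smith and Xu showed that every $1$-Lipschitz convex generalized linear loss can be minimized to error $\alpha$ with a number of samples linear in the dimensionality $p$. Their proof uses Bernstein polynomials, a reduction to the hinge loss, and an inexact gradient method. We give a one-page proof that needs none of these. Each player reports a private gradient at one Gaussian random point, and the server runs gradient descent after multiplying each report by a ratio of Gaussian densities. The conclusion is also stronger: the sample complexity falls from $p(\alpha\epsilon)^{-O(1/\alpha^3)}$ to $O(p\,e^{4/\alpha^2}\alpha^{-3}\epsilon^{-2})$, privacy holds with $\delta=0$, and each player sends one bit. In a separate section we give a short argument for smooth losses, the other class considered by these authors.
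\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Empirical Risk Minimization, Generalized Linear Models, Importance Sampling

\section{Introduction}

In the local model of differential privacy, individuals randomize their own data, so nobody has to trust the server that collects it. A protocol is non-interactive if all requests are fixed before any answer arrives. Such protocols are easy to deploy, but they are poorly suited to optimization: gradient descent chooses its next query only after it has seen the previous answer.

\paragraph{Problem setting.}
There are $n$ players, and player $i$ holds a record $(x_i,y_i)$. A loss function $\ell$ and a compact convex set $\cC\subseteq\R^p$ are public. The dataset $D$ formed by the records defines the empirical risk and the excess empirical risk
\[
L(w;D)=\frac1n\sum_{i=1}^n\ell(w;x_i,y_i),\qquad \Err_D(w)=L(w;D)-\min_{v\in\cC}L(v;D).
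\]
The server must output $\wpriv\in\cC$ with excess risk at most $\alpha$, whatever the dataset. The number of players needed for this is the \emph{sample complexity}.

For general Lipschitz convex losses, the non-interactive protocols of \citet{smith2017} need a number of samples exponential in $p$. The main theorem of \citet{wang2020} removes this dependence for generalized linear losses.

\begin{theorem}[{\citealp[Section 5.2, Theorem 34]{wang2020}}]\label{thm:old}
Suppose that $\|x_i\|_2\le1$, $|y_i|\le1$, $\|\cC\|_2\le1$, and $\ell(w;x,y)=f(y\ip wx)$ with $f$ convex and $1$-Lipschitz. For all $\epsilon,\delta,\alpha\in(0,1]$ there is a non-interactive $(\epsilon,\delta)$-LDP algorithm with $\E\,\Err_D(\wpriv)\le\alpha$ and sample complexity
\[
n=\tilde O\Big(\frac{d^{6d}C^d\,p}{\epsilon^{4d+4}\alpha^2}\Big),\qquad d=\frac{32}{\alpha^3},
\]
where $C$ is a universal constant.
\end{theorem}

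Their proof smooths the hinge loss and approximates its derivative by a Bernstein polynomial of degree $d$. It estimates this polynomial from about $d^2$ noisy copies of each record, bounds the variance of the resulting products, and applies a convergence theorem for inexact oracles \citep{dvurechensky2016}. It then writes a general $f$ as a linear function plus a mixture of absolute values, and repeats the analysis. This suggests a question.

\begin{quote}\em
Can a single private gradient, requested in advance, stand in for the gradient at whichever point the server needs later?
\end{quote}

For generalized linear losses it can, at a cost that does not depend on $p$.

\paragraph{Our Contributions:}
\begin{enumerate}
\item We prove Theorem~\ref{thm:old} in full, with a different and simpler algorithm. The entire argument consists of Lemma~\ref{lem:rr}, Lemma~\ref{lem:reweight} and the proof of Theorem~\ref{thm:main}. It cites no result from approximation theory, optimization or privacy.

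\item The same argument answers three questions raised at the end of Section~5 of \citet{wang2020}. The dependence on $\epsilon$ is $\epsilon^{-2}$, Lipschitz convex losses of the more general form $f(\ip wx,y)$ are covered, and a player's communication and computation do not grow with $1/\alpha$.

\item Independently of the above, we treat $(2h,T)$-smooth losses, the subject of Theorem~17 of \citet{wang2020}. For $\epsilon\le1$, linear interpolation lowers their exponent of $1/\alpha$ from $2+2p/h$ to $2+p/(2h)$. Our bound contains a factor $p^{p/2}$ where theirs has $p^{p/h}$, and we show that the factor $p^{p/2}$ is necessary.
\end{enumerate}
Table~\ref{tab} lists the bounds.

\section{Related Work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Method & Sample Complexity & Loss Function\\ \hline
\citet{smith2017} & $\tilde O(2^p\alpha^{-(p+1)}\epsilon^{-2})$ & Lipschitz convex\\ \hline
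\citet[Theorem 34]{wang2020} & $p\,(\alpha\epsilon)^{-O(1/\alpha^3)}$ & Lipschitz convex $f(y\ip wx)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & $O(p\,e^{4/\alpha^2}\alpha^{-3}\epsilon^{-2})$ & Lipschitz convex $f(\ip wx,y)$\\ \hline
\citet[Theorem 17]{wang2020} & $\tilde O(\alpha^{-2-2p/h}\epsilon^{-2})$ & $(2h,T)$-smooth\\ \hline
\textbf{Theorem~\ref{thm:smooth}} & $\tilde O(\alpha^{-2-p/(2h)}\epsilon^{-2})$ & $(2h,T)$-smooth\\ \hline
\end{tabular}
\caption{Non-interactive sample complexities for excess empirical risk $\alpha$, where $\alpha,\epsilon\le1/2$. Factors in $\log(1/\delta)$ are omitted. In the last two rows $p$, $h$ and $T$ are constants.}
\label{tab}
\end{table}

\citet{duchi2013} studied convex optimization with interactive LDP protocols, and \citet{smith2017} asked how much interaction is needed. \citet{zheng2017} handled smooth generalized linear losses in one round by polynomial approximation. \citet{wang2019,wang2020} extended that method to non-smooth losses, and theirs is the only earlier proof of Theorem~\ref{thm:old} that we know. Recently, \citet{dufraiche2026} obtained unbiased gradients from one noisy copy of each record by inverting the Gaussian convolution in the data. Their method requires infinitely differentiable losses, which excludes the hinge loss. On the negative side, \citet{dagan2020} showed that for the population risk some Lipschitz convex generalized linear losses need $\exp(\Omega(\min\{p^{0.16},\alpha^{-0.19}\}))$ samples.

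The work closest to ours in technique comes from parallel optimization. Our gradient estimator is the \emph{reweighted stochastic query} (ReSQue) estimator of \citet{carmon2023}, which builds on the use of Gaussian smoothing by \citet{duchi2012} and \citet{bubeck2019}. Carmon et al.\ treat general Lipschitz functions. They therefore smooth at radius about $\alpha/\sqrt p$ and reweight only within balls of that radius, over many rounds. Generalized linear losses can be smoothed with no dependence on the dimension, as noted for example by \citet{feldman2018}. Our observation is that one can then reweight over all of $\cC$ at once, which makes the protocol non-interactive.

The other ingredients are standard. Lemma~\ref{lem:rr} combines randomized response \citep{warner1965} with a Gaussian form of the vector randomizer of \citet{duchi2013}. Public randomness reduces messages to one bit, as in \citet{bassily2015}, and the analysis of projected gradient descent is the usual one \citep{zinkevich2003}. In Section~\ref{sec:smooth}, the plan of estimating the risk uniformly from a grid is that of \citet{wang2020}. The recursion on second derivatives and the bump functions are adapted from the non-private work of \citet{krieg2019}, and the lower bound reduces to private selection \citep{ullman2018}.

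\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\cC$ for the Euclidean projection onto $\cC$.

\paragraph{Differential privacy in the local model.}
In a non-interactive protocol the server sends one request to each player. The requests may be random, but they do not depend on the data. Each player then returns one message.

\begin{definition}
A non-interactive protocol is $(\epsilon,\delta)$-LDP if, for every player and every request, the player's message $Q(\cdot)$ satisfies $\Pr[Q(r)\in E]\le e^\epsilon\Pr[Q(r')\in E]+\delta$ for all records $r,r'$ and all events $E$. It is $\epsilon$-LDP if this holds with $\delta=0$.
\end{definition}

\paragraph{Randomized response.}
Throughout, $0<\epsilon\le1$. For $a\in[-1,1]$, let $\RR(a)$ take the values $\pm3/\epsilon$ with probabilities $(1\pm\epsilon a/3)/2$. It is a one-bit message with mean $a$.

\begin{lemma}\label{lem:rr}
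The mechanism $\RR$ is $\epsilon$-LDP. Moreover, let $g\in\R^p$ with $\|g\|\le1$, let $\xi\sim\cN(0,I_p)$, and let $b=\RR(\|g\|\sign\ip g\xi)$. Then $z=\sqrt{\pi/2}\,b\,\xi$ satisfies $\E z=g$ and $\E\|z\|^2\le16p/\epsilon^2$.
\end{lemma}

\begin{proof}
Changing $a$ multiplies the probability of either output by at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon\le e^\epsilon$. The component of $\xi$ orthogonal to $g$ is centered and independent of $\ip g\xi$, and a standard normal variable has mean absolute value $\sqrt{2/\pi}$. Hence $\E[b\xi]=\|g\|\,\E[\xi\sign\ip g\xi]=\sqrt{2/\pi}\,g$. Finally, $\E\|z\|^2=\frac\pi2\cdot\frac9{\epsilon^2}\cdot p$.
\end{proof}

\section{LDP-ERM with Convex Generalized Linear Loss Functions}\label{sec:glm}

\noindent\textbf{Assumption 1:}
The set $\cC$ and all the vectors $x_i$ lie in the unit ball. The loss is $\ell(w;x,y)=f(\ip wx,y)$, where $f(\cdot,y)$ is convex and $1$-Lipschitz on $\R$ for each label $y$. The labels may come from any set.
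\medskip

This includes the setting of Theorem~\ref{thm:old}, because $t\mapsto f(yt)$ is convex and $1$-Lipschitz when $|y|\le1$.\footnote{If $f$ is given only on $[-1,1]$, continue it with slope $-1$ on the left and slope $1$ on the right. If $\|\cC\|_2$ is read as the diameter of $\cC$, move the origin to a point $c\in\cC$ and append $\ip cx$ to the label.} Write $\ell_i(w)=\ell(w;x_i,y_i)$ and $g_i(w)=f'(\ip w{x_i},y_i)\,x_i$, where $f'$ is the right derivative in the first argument. Then $g_i(w)$ is a subgradient of $\ell_i$ at $w$, and $\|g_i(w)\|\le1$.

\subsection{Basic Idea}

Let $u\sim\cN(0,\sigma^2I_p)$. The density of $w+u$ divided by the density of $u$ is
\[
\rho_w(u)=\exp\Big(\frac{2\ip wu-\|w\|^2}{2\sigma^2}\Big).
\]
So for every bounded measurable $\phi$,
\begin{equation}\label{eq:shift}
\E[\rho_w(u)\phi(u)]=\E\,\phi(w+u),\qquad\text{and}\qquad \E\,\rho_w(u)^2=e^{\|w\|^2/\sigma^2},
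\end{equation}
where the second identity comes from the Gaussian moment generating function. Thus a gradient reported at $u$ and multiplied by $\rho_w(u)$ acts as a gradient at $w+u$, and the player does not need to know $w$. The point $w+u$ is at distance about $\sigma\sqrt p$ from $w$. However, the loss sees $u$ only through $\ip u{x_i}$, whose standard deviation is at most $\sigma$. We can therefore take $\sigma$ of order $\alpha$ in every dimension. Algorithm~\ref{alg:main} does this with the parameters
\begin{equation}\label{eq:par}
\sigma=\frac\alpha2,\qquad M=\frac{4\sqrt p\,e^{1/(2\sigma^2)}}{\epsilon},\qquad m=\Big\lceil\frac{64M^2}{\alpha^2}\Big\rceil,\qquad \eta=\frac{2}{M\sqrt m}.
\end{equation}

\begin{algorithm}[h]
\caption{Reweighted Gradient-LDP}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Records $(x_i,y_i)$ held by the players; $\epsilon$; the parameters in \eqref{eq:par}; any $w_1\in\cC$.
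\For{each player $i\in[n]$}
\State Receive independent random vectors $u_i\sim\cN(0,\sigma^2I_p)$ and $\xi_i\sim\cN(0,I_p)$.
\State Send $b_i=\RR\big(\|g_i(u_i)\|\sign\ip{g_i(u_i)}{\xi_i}\big)$.
\EndFor
\For{the server}
\State Set $z_i=\sqrt{\pi/2}\,b_i\xi_i$ for each $i$.
\For{$t=1,\dots,m$}
\State Draw $i_t\in[n]$ uniformly at random.
\State Set $G_t=0$ if $i_t$ was drawn before, and $G_t=\rho_{w_t}(u_{i_t})\,z_{i_t}$ otherwise.
\State Set $w_{t+1}=\Pi_\cC(w_t-\eta G_t)$.
\EndFor
\State Output $\wpriv=\frac1m\sum_{t=1}^mw_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

\begin{lemma}\label{lem:reweight}
For every player $i$ and all fixed $w,v\in\cC$, the vector $G=\rho_w(u_i)z_i$ satisfies
\[
\E\ip G{w-v}\ge\ell_i(w)-\ell_i(v)-\sigma\qquad\text{and}\qquad\E\|G\|^2\le M^2.
\]
\end{lemma}

\begin{proof}
Write $u=u_i$. By Lemma~\ref{lem:rr}, $\E[z_i\mid u]=g_i(u)$ and $\E[\|z_i\|^2\mid u]\le16p/\epsilon^2$. So \eqref{eq:shift} gives $\E\|G\|^2\le M^2$ and $\E G=\E\,g_i(w+u)$. By the subgradient inequality at $w+u$,
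\[
\E\ip G{w-v}=\E\ip{g_i(w+u)}{(w+u)-(v+u)}\ge\E\,\ell_i(w+u)-\E\,\ell_i(v+u).
\]
Jensen's inequality gives $\E\,\ell_i(w+u)\ge\ell_i(w)$. The Lipschitz property gives $\E\,\ell_i(v+u)\le\ell_i(v)+\E|\ip u{x_i}|\le\ell_i(v)+\sigma$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon,\alpha\in(0,1]$. Under Assumption 1, Algorithm~\ref{alg:main} is non-interactive and $\epsilon$-LDP. For every dataset $D$ of size
\[
n\ge\frac{4100\,p\,e^{4/\alpha^2}}{\epsilon^2\alpha^3},
\]
its output satisfies $\E\,\Err_D(\wpriv)\le\alpha$.
\end{theorem}

\begin{proof}
The requests $(u_i,\xi_i)$ do not depend on the data, and each player sends one output of $\RR$. Privacy thus follows from Lemma~\ref{lem:rr}.

Let $w^*$ minimize $L(\cdot;D)$ over $\cC$. Fix $t$ and let $S=\{i_1,\dots,i_{t-1}\}$. Write $\E_t$ for the expectation given $i_1,\dots,i_{t-1}$ and the pairs $(u_i,z_i)$ with $i\in S$. These determine $w_t$, while $i_t$ and the pairs with $i\notin S$ remain independent with their original distributions. Lemma~\ref{lem:reweight} therefore gives $\E_t\|G_t\|^2\le M^2$ and
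\begin{equation}\label{eq:step}
\E_t\ip{G_t}{w_t-w^*}\ge\frac1n\sum_{i\notin S}\big(\ell_i(w_t)-\ell_i(w^*)-\sigma\big)\ge\Err_D(w_t)-\sigma-\frac{2(t-1)}n,
\end{equation}
because each omitted term is at most $\|w_t-w^*\|\le2$.

Projection onto $\cC$ does not increase the distance to $w^*$, so
\[
2\eta\ip{G_t}{w_t-w^*}\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|G_t\|^2.
\]
Summing over $t$ gives $\sum_{t=1}^m\E\ip{G_t}{w_t-w^*}\le2/\eta+\eta mM^2/2=2M\sqrt m$. By convexity and \eqref{eq:step},
\[
\E\,\Err_D(\wpriv)\le\frac1m\sum_{t=1}^m\E\,\Err_D(w_t)\le\sigma+\frac{2M}{\sqrt m}+\frac mn\le\frac\alpha2+\frac\alpha4+\frac\alpha4.
\]
The last step uses \eqref{eq:par} and $m\le1025\,p\,e^{4/\alpha^2}/(\epsilon^2\alpha^2)\le\alpha n/4$.
\end{proof}

Theorem~\ref{thm:old} follows. Indeed, an $\epsilon$-LDP protocol is $(\epsilon,\delta)$-LDP for every $\delta$, and for $d=32/\alpha^3$ we have $4100\,e^{4/\alpha^2}/\alpha\le d^3\cdot d^d\cdot d\le d^{6d}$ and $\epsilon^{-2}\le\epsilon^{-4d-4}$.

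\begin{remark}
A player evaluates $f'$ once, performs $O(p)$ arithmetic operations and sends one bit. The server performs $O(np)$ arithmetic operations and $m\le n$ projections. If the records are i.i.d., the same bound holds for the excess population risk. In that case the records outside $S$ are also independent of $w_t$. Averaging Lemma~\ref{lem:reweight} over them gives \eqref{eq:step} for the population risk and its minimizer, and the rest of the proof is unchanged.
\end{remark}

\section{LDP-ERM with Smooth Loss Functions}\label{sec:smooth}

This section is not needed for Theorem~\ref{thm:old}. Here $x_i$ denotes the whole record, and the loss need not be convex.

\medskip
\noindent\textbf{Assumption 2:}
We have $\cC\subseteq[0,1]^p$, and each $\ell(\cdot;x)$ is $(2h,T)$-smooth: its partial derivatives of orders $0,\dots,2h$ are continuous and bounded by $T$ in absolute value on $[0,1]^p$.

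\subsection{Basic Idea}

The error of linear interpolation is determined by second derivatives, and these can be interpolated in turn. Fix an integer $k\ge1$. Let $Q_j$ be piecewise linear interpolation in the $j$-th variable at the nodes $0,\frac1k,\dots,1$. Integration by parts gives the usual remainder formula $F-Q_jF=K_j\partial_j^2F$. Here, for $w_j$ between consecutive nodes $a$ and $b$,
\[
K_jH(w)=-k\int_a^b\big(\min\{s,w_j\}-a\big)\big(b-\max\{s,w_j\}\big)\,H(w_1,\dots,w_{j-1},s,w_{j+1},\dots,w_p)\,ds.
\]
As operators in the supremum norm, $\|Q_j\|\le1$ and $\|K_j\|\le1/(8k^2)$. Put $Q=Q_1\cdots Q_p$ and $R_j=Q_1\cdots Q_{j-1}K_j$. Telescoping over the variables gives
\begin{equation}\label{eq:interp}
F=QF+\sum_{j=1}^pR_j\partial_j^2F,\qquad\|Q\|\le1,\qquad\|R_j\|\le\frac1{8k^2}.
\end{equation}
The operator $Q$ uses only values on the grid $\mathcal T=\{0,\frac1k,\dots,1\}^p$. Let $\mathcal I$ be the set of pairs $(v,\nu)$, where $v\in\mathcal T$ and $\nu$ is a multi-index with $|\nu|<h$. Its size is $N\le(k+1)^ph^p$. Algorithm~\ref{alg:smooth} estimates $\partial^{2\nu}L(v;D)$ for these pairs and applies \eqref{eq:interp} recursively. We write $e_j$ for the $j$-th unit multi-index.

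\begin{algorithm}[h]
\caption{Local Interpolation Mechanism}\label{alg:smooth}
\begin{algorithmic}[1]
\State \textbf{Input:} Records $x_i$ held by the players; parameters $\epsilon,h,T,k$.
\For{each player $i\in[n]$}
\State Receive an independent uniform $(v_i,\nu_i)\in\mathcal I$ and send $b_i=\RR\big(\partial^{2\nu_i}\ell(v_i;x_i)/T\big)$.
\EndFor
\For{the server}
\State For $(v,\nu)\in\mathcal I$, set $A_\nu(v)=\frac1n\sum_{i=1}^nNTb_i\,\mathbf 1[(v_i,\nu_i)=(v,\nu)]$.
\State Set $\tilde L_\nu=0$ for $|\nu|=h$. For $|\nu|=h-1,\dots,0$, set $\tilde L_\nu=QA_\nu+\sum_jR_j\tilde L_{\nu+e_j}$.
\State Output a minimizer $\wpriv$ of $\tilde L_0$ over $\cC$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

\begin{theorem}\label{thm:smooth}
Let $\epsilon,\beta\in(0,1]$, $\alpha\in(0,T]$ and $k=\lceil\sqrt p\,(T/\alpha)^{1/(2h)}\rceil$, so that $N\le(3h\sqrt p)^p(T/\alpha)^{p/(2h)}$. Under Assumption 2, Algorithm~\ref{alg:smooth} is non-interactive and $\epsilon$-LDP. If
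\[
n\ge\frac{1728\,T^2N\ln(2N/\beta)}{\epsilon^2\alpha^2},
\]
then $\Err_D(\wpriv)\le\alpha$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Privacy follows from Lemma~\ref{lem:rr}. We use Bernstein's inequality: if $n$ independent variables have variances at most $V$ and lie within $B$ of their means, then their average deviates from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2V+2Bs/3))$. The average $A_\nu(v)$ has mean $\partial^{2\nu}L(v;D)$, and we may take $V=9NT^2/\epsilon^2$, $B=6NT/\epsilon$ and $s=\alpha/8$. Then $2V+2Bs/3\le3V$, so the deviation probability is at most $\beta/N$. Hence, with probability at least $1-\beta$, all $N$ estimates have error at most $\alpha/8$.

On this event, let $\Delta_r=\max_{|\nu|=r}\|\tilde L_\nu-\partial^{2\nu}L(\cdot;D)\|_\infty$ and $q=p/(8k^2)\le\frac18(\alpha/T)^{1/h}$. We have $\Delta_h\le T$. Subtracting \eqref{eq:interp} for $F=\partial^{2\nu}L(\cdot;D)$ from the definition of $\tilde L_\nu$ gives $\Delta_r\le\alpha/8+q\Delta_{r+1}$ for $r<h$. Thus $\Delta_0\le\alpha/7+q^hT\le\alpha/2$, and $\Err_D(\wpriv)\le2\Delta_0\le\alpha$.
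\end{proof}

For comparison, take $T=1$. Equation~(6) of \citet{wang2020} states their Theorem~17 as the sample complexity
\begin{equation}\label{eq:oldsmooth}
n=\tilde O\big(D_h^{2p/h}\,p^{p/h}\,4^{(h+1)p}\,\alpha^{-2-2p/h}\,\epsilon^{-2}\log(1/\beta)\big),
\end{equation}
where $D_h$ is an unspecified constant, which we take to be at least $1$. For $\epsilon\le1$, Theorem~\ref{thm:smooth} implies \eqref{eq:oldsmooth} in every fixed dimension. It also does so uniformly in $p$ whenever $3h\sqrt p\le4^{h+1}p^{1/h}\alpha^{-3/(2h)}$. This holds if $h\le2$, if $h\ge p$, or if $\alpha\le p^{-(h-2)/3}$. In particular it covers their Corollary~20 on infinitely smooth losses ($h=p$), and their Corollary~19 ($h=4$) for $\alpha\le p^{-2/3}$.

We do not obtain \eqref{eq:oldsmooth} for fixed $h\ge3$, fixed small $\alpha$ and $p\to\infty$. The following proposition, proved in Appendix~\ref{app}, shows that the bound fails in that range unless its constants depend on $p$.

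\begin{proposition}\label{prop:lower}
For each $h$ there is $\alpha_h>0$ such that the following holds for all sufficiently large $p$. There is a $(2h,1)$-smooth loss on $\cC=[0,1]^p$, with values in $[0,1]$, such that for $2^p\le n\le(\sqrt p/9)^p$ no non-interactive $1$-LDP protocol achieves $\Pr[\Err_D(\wpriv)\le\alpha_h]\ge1/2$ on all datasets of size $n$.
\end{proposition}

\section{Conclusions and Discussions}

The linear dependence on $p$ in Theorem~\ref{thm:old} rests on two facts. Gaussian noise of scale $\sigma$ changes a generalized linear loss by at most $\sigma$ on average, and shifting that noise by a unit vector multiplies the second moment by $e^{1/\sigma^2}$. Neither quantity involves the dimension, which enters only through the privatization of a single vector. By the lower bound of \citet{dagan2020}, the factor $e^{4/\alpha^2}$ in our population risk bound cannot be replaced by a polynomial in $1/\alpha$. We do not know the best possible power of $1/\alpha$ in the exponent.

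\appendix
\section{Omitted Proof in Section~\ref{sec:smooth}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
A ball of radius $2$ in $\R^p$ has volume at most $2^p(2\pi e/p)^{p/2}\le(9/\sqrt p)^p$. A greedy choice therefore gives $N=\lceil(\sqrt p/9)^p\rceil$ points $c_1,\dots,c_N\in[0,1]^p$ at pairwise distances greater than $2$. Fix a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. The functions $\phi_j(w)=\psi(\|w-c_j\|^2)$ have disjoint supports. A partial derivative of order at most $2h$ involves at most $2h$ coordinates. So, by the chain rule, all such derivatives of $\phi_j$ are bounded by a constant $K\ge1$ that depends only on $h$. For records $x\in\{-1,1\}^N$, define
\[
\ell(w;x)=\frac1{2K}\Big(1-\sum_{j=1}^Nx_j\phi_j(w)\Big),\qquad\alpha_h=\frac1{5K}.
\]
This loss is $(2h,1)$-smooth and takes values in $[0,1]$.

Draw $J\in[N]$ uniformly. Given $J$, draw the records independently and uniformly subject to $x_J=1$. Then $L(c_J;D)=0$. By Hoeffding's inequality, with probability at least $1-Ne^{-n/8}=1-o(1)$ every other coordinate has empirical mean at most $1/2$. In that case $L(\cdot;D)\ge1/(4K)$ outside the unit ball around $c_J$. A protocol with the stated accuracy would thus identify $J$ with probability at least $1/2-o(1)$.

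Now fix the server's requests, which are independent of $J$, and consider one player. Let $P_0$ be the law of the message when $x$ is uniform on $\{-1,1\}^N$, and let $P_j$ be its law given $J=j$. Let $r_x$ be the density, with respect to $P_0$, of the message on input $x$. Then $\E_xr_x=1$ for uniform $x$, and privacy gives $r_x\le e$. The density of $P_j$ is $\E_x[(1+x_j)r_x]=1+\E_x[x_jr_x]$. The coordinates $x_j$ are orthonormal, so Bessel's inequality gives
\[
\sum_{j=1}^N\mathrm{KL}(P_j\|P_0)\le\sum_{j=1}^N\chi^2(P_j\|P_0)=\int\sum_{j=1}^N\big(\E_x[x_jr_x]\big)^2\,dP_0\le\int\E_x[r_x^2]\,dP_0\le e.
\]
The messages are independent given $J$, so their mutual information with $J$ is at most $en/N\le e$. By Fano's inequality, $J$ can be identified with probability at most $(e+\ln2)/\ln N=o(1)$. This is a contradiction for large $p$.
\end{proof}

\end{document}
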